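# THE BREAKDOWN POINT OF AFFINE EQUIVARIANT LOCATION ESTIMATORS AT ALMOST ALL SAMPLES

Claude

*Autonomous unpublished manuscript*

## 1. INTRODUCTION

Consider a sample $X=\{x_1,\dots,x_n\}$ in $\mathbb R^p$, with $n>p$. Throughout, an estimator $T$ is a permutation invariant map from such samples to $\mathbb R^p$ which is affine equivariant:

$$T(Mx_1,\dots,Mx_n)=M\,T(x_1,\dots,x_n)\quad\text{for all nonsingular affine maps }M. \tag{1.1}$$

We say that $T$ *resists $m$ outliers* at $X$ if $T(X')$ stays bounded as $X'$ runs through the samples obtained by replacing $m$ points of $X$. The breakdown point of Donoho and Huber (1983) is

$$\varepsilon_n^*(T,X)=\min\{m/n;\ T\text{ does not resist }m\text{ outliers at }X\}. \tag{1.2}$$

Translation equivariance alone implies that

$$\varepsilon_n^*(T,X)\le\left[\tfrac{n+1}2\right]/n\quad\text{for all }X, \tag{1.3}$$

where $[\cdot]$ is the integer part (Donoho 1982; Lopuhaä and Rousseeuw 1991).

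A sample is in *general position* if no hyperplane contains more than $p$ of its points. Rousseeuw (1985, Proposition 3.1) showed that at such samples the minimal volume ellipsoid estimator (MVE) has breakdown point

$$\left(\left[\tfrac n2\right]-p+1\right)/n. \tag{1.4}$$

This was raised to $[\frac{n-p+1}2]/n$ by S-estimators and by an MVE covering more points (Davies 1987; Lopuhaä and Rousseeuw 1991). The highest published value known to us is $[\frac{n-p+2}2]/n$, given by Zuo (2003) for a projection median. Zuo (2004) reaches (1.3), but only when all outliers are required to coincide. Davies and Gather (2005, Section 5.1) report that (1.3) can be reached at certain special samples. They and Rousseeuw (2005) list the gap between these values and (1.3) as an open problem.

General position is usually justified by the fact that it has probability one when the data have a density. We therefore ask directly what can be achieved with probability one. Let

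$$\varepsilon(n,p):=\text{the largest }c\text{ such that some }T\text{ has }\varepsilon_n^*(T,X)\ge c\text{ for almost all }X, \tag{1.5}$$

where "almost all" refers to Lebesgue measure. The outliers remain completely arbitrary. Our main result (Proposition 4.1) is that

$$\varepsilon(n,p)=\frac1n\min\left\{\left[\frac{n+1}2\right],\left[\frac{6n-7p+4}9\right]\right\}\quad\text{if }3n\ge\min\{11p+14,\ 14p+1\}. \tag{1.6}$$

In particular, the bound (1.3) is attained at almost all samples whenever $n>14p/3$, and the constant $14/3$ is best possible. The estimator attaining (1.6) also has breakdown point at least (1.4) at *every* sample in general position. For instance, when $p=21$ and $n=99$, the three earlier formulas give $29/99$, $39/99$ and $40/99$, whereas (1.6) gives $50/99$.

For smaller $n$ we do not determine the exact finite-sample value. However, we obtain the limit of $\varepsilon(n,p)$ as $n\to\infty$ and $p/n\to\gamma$, for every $0<\gamma<1$ (Proposition 5.1). It always exceeds the limit $(1-\gamma)/2$ of the best earlier values.

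## 2. WHAT AFFINE EQUIVARIANCE RULES OUT

An estimator which resists $n-h$ outliers has to stay near any $h$ observations that might be the good ones. Several such subsets may make incompatible demands. Given subsets $S_0,\dots,S_q$ of $\{1,\dots,n\}$, we shall always write

$$A_l:=S_0\cap S_l,\qquad l=1,\dots,q.$$

**Proposition 2.1** Let $p<h\le n$ and $1\le q\le p$. Suppose there are subsets $S_0,\dots,S_q$ of size $h$, and nonnegative integers $c_1,\dots,c_q$ with sum $p+1$, such that

$$\Big|\bigcap_{j\in J}S_j\Big|\le p+2-|J|\quad\text{for all }J\subset\{0,\dots,q\}\text{ with }|J|\ge2, \tag{2.1}$$

$$\Big|\bigcap_{l\in J}A_l\Big|\le p+1-\sum_{l\in J}c_l\quad\text{for all nonempty }J\subset\{1,\dots,q\}. \tag{2.2}$$

Then $\varepsilon(n,p)\le(n-h)/n$.

Like the bounds of Davies (1987) and Rousseeuw (2005), this will be proved by letting affine maps degenerate. The additional difficulty is that all the subsets must avoid an unknown null set. We need two standard lemmas. The first is familiar from the theory of zero patterns in codes (Dau, Song and Yuen 2014; Brakensiek, Gopi and Makam 2023), where conditions like (2.2) also occur.

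**Lemma 2.1** Let $B_1,\dots,B_{p+1}$ be subsets of a finite set $I$, with $|\bigcap_{j\in J}B_j|\le p+1-|J|$ for all nonempty $J$. Consider vectors $v_i\in\mathbb R^{p+1}$, $i\in I$, with $v_i^j=0$ for $i\in B_j$. For almost all values of the remaining coordinates, any $p+1$ of these vectors are linearly independent.

**Proof** Take $p+1$ of the vectors as the rows of a matrix. For any set $J$ of columns, at least $|J|$ rows have a free entry in one of these columns. By Hall's marriage theorem there is a permutation which passes through free entries only. Hence the determinant is a nonzero polynomial. □

**Lemma 2.2** If the image of a rational map $\Phi$ between Euclidean spaces has an interior point, then inverse images of null sets are null sets.

**Proof** By Sard's theorem $\Phi$ is a submersion at some point. The Jacobian minors are rational, so $\Phi$ is a submersion at almost every point. Near such a point it is a projection in suitable smooth coordinates. □

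We identify affine functions on $\mathbb R^p$ with their coefficient vectors. Let $Z=(z_i)$ be a configuration of $h$ points in general position, and let $A$ be a set of at most $p$ of its indices. Denote by $P_A(Z)$ the orthogonal projection onto the affine functions which vanish at all $z_i$ with $i\in A$. It is a rational function of $Z$, without poles in general position.

**Proof of Proposition 2.1** Suppose that $T$ resists $n-h$ outliers at almost all samples. For a configuration $Z$ of $h$ points, let $K(Z)$ be the set of values $T(Y)$ over all samples $Y$ containing $Z$. Call $Z$ *tame* if $K(Z)$ is bounded. By Fubini's theorem almost every $Z$ is tame. By (1.1) we have $K(MZ)=MK(Z)$, so tameness is affine invariant.

*Step 1.* Let $\Omega$ be the linear space of all arrays $\omega=(w_1,\dots,w_n)$ of points $w_i=(w_i^0,\dots,w_i^p)\in\mathbb R^{p+1}$ such that

$$w_i^l=0\quad\text{whenever } i\in S_l\qquad(l=0,\dots,q).$$

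Let $Z_l(\omega)$ consist of the points $w_i$ with $i\in S_l$. We regard it as a configuration in $\mathbb R^p$ by deleting coordinate $l$. We claim that $Z_l(\omega)$ is tame for almost all $\omega$.

Put $S_j=\emptyset$ for $q<j\le p$. Apply Lemma 2.1 with $I=S_l$, using the $p$ sets $S_l\cap S_j$ ($j\ne l$) and one additional empty set. Its hypothesis follows from (2.1). Dividing each vector by its additional coordinate, which we may assume to be nonzero, we obtain an $\omega^*$ for which $Z^*=Z_l(\omega^*)$ is in general position.

For $Z$ near $Z^*$, let $\Psi_Z$ be the affine map whose $j$-th component ($j\neq l$) is $P_{S_l\cap S_j}(Z)$ applied to the $j$-th coordinate function. As $\Psi_{Z^*}$ is the identity, $\Psi_Z$ is nonsingular. Moreover, $\Psi_Z(Z)$ has the required zeros, so it equals $Z_l(\omega)$ for some $\omega$. Therefore the image of the polynomial map $(M,\omega)\mapsto MZ_l(\omega)$ contains a neighbourhood of $Z^*$. By Lemma 2.2, $MZ_l(\omega)$ is tame for almost all $(M,\omega)$, and the claim follows from affine invariance.

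*Step 2.* We now generate $\omega$ from three ingredients: a configuration $Z=(z_i)_{i\in S_0}$ in general position, affine functions $g=(g_1,\dots,g_p)$, and the list $\xi$ of the free coordinates of all $w_i$ with $i\notin S_0$. Put

$$f_l:=P_{S_0\cap S_l}(Z)\,g_l,\qquad \Psi:=(f_1,\dots,f_p),\qquad w_i:=(0,\Psi(z_i))\ \text{ for }i\in S_0.$$

This defines a rational map $(Z,g,\xi)\mapsto\omega\in\Omega$. Taking the coordinate functions for $g$, we see that its image contains every $\omega$ for which $Z_0(\omega)$ is in general position. By Step 1 these form a nonempty open set. The same choice shows that the determinant of $\Psi$ does not vanish identically. By Lemma 2.2 and Fubini's theorem, almost every $Z$ thus has the following property:

(∗) $Z$ is tame, and for almost all $(g,\xi)$ the map $\Psi$ is nonsingular and $Z_0(\omega),\dots,Z_q(\omega)$ are tame.

*Step 3.* Apply Lemma 2.1 with $I=S_0$, using $c_l$ copies of $A_l$ for each $l$. This is allowed by (2.2). Choose a linear form $\varphi$ which vanishes at none of the resulting $v_i$. The points $v_i/\varphi(v_i)$ are in general position in the hyperplane $\{\varphi=1\}$, which we identify with $\mathbb R^p$. The $p+1$ coordinates form a basis of the affine functions on this hyperplane, and each of them vanishes on the points of some $A_l$. So at this configuration the ranges of $P_{A_1},\dots,P_{A_q}$ together span all affine functions. By continuity this remains true in a neighbourhood, in which we fix a $Z$ satisfying (∗).

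There is then a $g$ for which $f_1+\dots+f_q\equiv1$. Because $K(Z)$ is bounded, all nearby $g$ satisfy $f_1+\dots+f_q\ge\frac12$ on $K(Z)$. Fix such a $g$, and a $\xi$, for which $\Psi$ is nonsingular and all $Z_l(\omega)$ are tame. As $K(Z_0(\omega))=\Psi K(Z)$, we have

$$t^1+\dots+t^q\ge\tfrac12\quad\text{for all }t\in K(Z_0(\omega)). \tag{2.3}$$

*Step 4.* For $\delta>0$, let $Y_\delta$ be the image of $w_1,\dots,w_n$ under

$$\pi_\delta(w):=(w^1+\delta w^0,\dots,w^p+\delta w^0). \tag{2.4}$$

This sample contains $Z_0(\omega)$, so $T(Y_\delta)$ satisfies (2.3). For $1\le l\le q$, the map $\pi_\delta$ is a linear bijection from $\{w^l=0\}$ onto $\mathbb R^p$. Hence $T(Y_\delta)=\pi_\delta(w)$ for some point $w$ of this hyperplane which belongs to the fixed bounded set $K(Z_l(\omega))$. The $l$-th coordinate of $T(Y_\delta)$ is therefore $\delta w^0=O(\delta)$. Letting $\delta\to0$ contradicts (2.3). □

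Note that no continuity or measurability of $T$ was used.

## 3. A MINIMAX ESTIMATOR

Fix $h$ with $p<h\le n$. By an *obstruction* we mean a list of subsets $S_0,\dots,S_q$ of size $h$, with $q\ge1$, such that

$$|S_j\cap S_l|\le p\ \text{ for }j\ne l,\qquad\text{and}\qquad\sum_{l=1}^q|A_l|\le(q-1)(p+1). \tag{3.1}$$

For $q=1$ this says that $S_0$ and $S_1$ are disjoint. We shall construct an estimator which resists $n-h$ outliers at almost all samples, provided that there is no obstruction.

Let $Y=\{y_1,\dots,y_n\}$ be any sample. For a set $A$ of indices and a point $t$, put

$$\|t\|_A:=\min\Big\{\sum_{i\in A}|a_i|;\ t=\sum_{i\in A}a_iy_i,\ \sum_{i\in A}a_i=1\Big\},$$

which is infinite when $t$ lies outside the affine hull of these $y_i$. To each index set $S$ with $|S|>p$ we attach two affine invariant numbers in $[1,\infty]$. The first is

$$\rho_1(S):=\max\{\|y_i\|_A;\ i\in S,\ A\subset S,\ |A|=p+1\}$$

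if the points of $S$ are in general position, and $\rho_1(S):=\infty$ otherwise. The second is

$$\rho_2(S):=\max_{A_1,\dots,A_q}\ \min_t\ \max_l\ \|t\|_{A_l},$$

where the outer maximum is over all lists of $q\ge1$ subsets of $S$ satisfying

$$|A_l|\le p\ \text{ for all }l,\qquad\sum_{l=1}^q(p+1-|A_l|)\le p. \tag{3.2}$$

There are finitely many such lists, because (3.2) forces $q\le p$. Both numbers depend only on the points of $S$.

**Lemma 3.1** For almost all samples, every $\rho_1(S)$ and $\rho_2(S)$ is finite.

**Proof** For $\rho_1$ this is general position. For $\rho_2$ we must show, for a fixed list satisfying (3.2), that the affine hulls of the sets $\{y_i;\ i\in A_l\}$ almost always have a common point.

Let $v_i$ be independent standard normal vectors in $\mathbb R^{p+1}$, and put $W:=\bigcap_l\operatorname{span}\{v_i;\ i\in A_l\}$. Almost surely the codimensions of these spans add up to at most $p$, so $W\ne\{0\}$. The distribution of $W$ is orthogonally invariant. Hence the probability that $W\subset u^\perp$ is the same for all unit vectors $u$, and averaging over $u$ shows that it is zero. So $W$ almost surely contains a vector of the form $(t,1)$.

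Writing $v_i=\lambda_i(y_i,1)$, this means that $t$ lies in all the affine hulls. As these $y_i$ have an everywhere positive joint density, the exceptional samples form a Lebesgue null set. □

Put $h':=\max\{h,\ n-h+p+1\}$, which is at most $n$. To subsets of size $h'$ we give the weight $\rho(S):=\rho_1(S)$. If $h<h'$, we give subsets of size $h$ the weight $\rho(S):=\max\{\rho_1(S),\rho_2(S)\}$. A *candidate* is a subset of size $h$ or $h'$ with finite weight.

For a candidate $S$, let $d_S(t)$ be the Mahalanobis distance of $t$ based on the mean and the covariance matrix (with divisor $|S|$) of the points of $S$. We define

$$T(Y):=\text{the point }t\text{ minimizing }\ D(t):=\max_{S\text{ candidate}}\ \frac{d_S(t)}{\rho(S)^2}. \tag{3.3}$$

When there is no candidate we take the arithmetic mean. The minimizer exists and is unique, because $D^2$ is strictly convex and tends to infinity. Consequently $T$ is affine equivariant and permutation invariant.

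Minimizing a largest standardized distance is also the principle of the projection median (Zuo 2003) and of the estimator of Chen and Cherapanamjeri (2023). Here each subset contributes an ellipsoid, which is inflated according to how degenerate that subset is.

**Proposition 3.1** Let $p<h\le n$, and suppose that there is no obstruction. Then the estimator (3.3) satisfies

(i) $\varepsilon_n^*(T,X)\ge(n-h+1)/n$ at almost all samples $X$;

(ii) $\varepsilon_n^*(T,X)\ge\min\{n-h+1,\ h-p\}/n$ at all samples $X$ in general position.

**Proof** Let $Y$ have at least one candidate. We first construct a point $t$ such that

$$\|t\|_S\le\rho(S)^2\quad\text{for all candidates }S. \tag{3.4}$$

Go through the candidates in order of increasing weight. Retain a candidate if it shares at most $p$ indices with each one retained before. Call the retained sets $S_0,\dots,S_q$, so that $S_0$ has the smallest weight of all.

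If $q=0$, let $t$ be any data point of $S_0$. Suppose $q\ge1$. A set of size $h'$ shares at least $h+h'-n\ge p+1$ indices with every candidate. So all retained sets have size $h<h'$, and $\rho(S_0)\ge\rho_2(S_0)$. As they do not form an obstruction, $\sum|A_l|>(q-1)(p+1)$, which means that the sets $A_l=S_0\cap S_l$ satisfy (3.2). Hence there is a point $t$ with $\|t\|_{A_l}\le\rho(S_0)$ for $l=1,\dots,q$. In both cases we obtain

$$\|t\|_{S_l}\le\rho(S_0)\qquad\text{for }l=0,\dots,q.$$

Now take any candidate $S$. By construction there is an $l$ with $\rho(S_l)\le\rho(S)$ and $|S\cap S_l|\ge p+1$. (If $S$ was retained, take $S_l=S$.) Thus $\|y_i\|_S\le\rho_1(S_l)\le\rho(S_l)$ for all $i\in S_l$. Substituting these representations into that of $t$ gives $\|t\|_S\le\rho(S_0)\rho(S_l)\le\rho(S)^2$, which is (3.4).

Each $y_i$ with $i\in S$ satisfies $d_S(y_i)\le\sqrt n$. The triangle inequality then yields $d_S(t)\le\sqrt n\,\|t\|_S$, so $D(t)\le\sqrt n$. Therefore

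$$d_S(T(Y))\le\sqrt n\,\rho(S)^2\quad\text{for all candidates }S. \tag{3.5}$$

This confines $T(Y)$ to a bounded ellipsoid determined by the points of $S$ alone.

Let $X$ lie outside the null set of Lemma 3.1, and let $Y$ arise by replacing $n-h$ of its points. The $h$ remaining points form a candidate. So $T(Y)$ lies in one of finitely many ellipsoids determined by $X$, which proves (i). If $X$ is merely in general position, the same argument applies to $n-h'$ replacements. This proves (ii), because $n-h'+1=\min\{n-h+1,h-p\}$. □

**Remark 1** The estimator (3.3) can serve as a safeguard for any other estimator $T_0$. Use $T_0$ when $D(T_0)\le2\sqrt n$ or when there is no candidate, and use $T$ otherwise. Then (3.5) holds up to a factor 2, so Proposition 3.1 remains valid.

Suppose that $p$ is fixed, that $h>n/2$, that the observations are iid with a density, and that $T_0$ is bounded in probability. Choose $\delta>0$ so that every slab of width $2\delta$ has probability below $\frac18$, and $R$ so that $P(\|x_1\|>R)<\frac14$. By the uniform law of large numbers for slabs, the following holds with probability tending to one: every subset of more than $n/2$ observations has variance at least $\delta^2/4$ in all directions, and contains a point of norm at most $R$. Then $D(T_0)\le\sqrt n+2(\|T_0\|+R)/\delta$. So the safeguarded estimator equals $T_0$ with probability tending to one, and it has the same limit distribution.

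**Remark 2** Computing (3.3) from its definition requires an enumeration of subsets. Also, $T$ need not stay well inside the convex hull of the data. Rousseeuw (2005, Theorem 1) showed that this property must be given up in order to exceed $[\frac{n-p+1}2]/n$.

## 4. THE EXACT VALUE

It remains to decide when obstructions exist. We use a double counting argument of the kind due to Johnson (1962).

**Lemma 4.1** There is no obstruction if $2h>n$, $h\ge2p$ and $9h\ge3n+7p+5$.

**Proof** Put $e:=2h-n\ge1$ and $u:=h-2p\ge0$. The third assumption then reads

$$p\le3(u+e)-5. \tag{4.1}$$

Suppose that $S_0,\dots,S_q$ is an obstruction. As $2h>n$, we have $q\ge2$. Let $N_i$ be the number of $l\ge1$ with $i\in S_l$, and put $s:=\sum|A_l|\le(q-1)(p+1)$. Then

$$\sum_{i\in S_0}N_i=s,\qquad\sum_{i\notin S_0}N_i=qh-s,\qquad\sum_i\binom{N_i}2\le\binom q2p.$$

For integers $N,a\ge0$ we have $\binom N2\ge aN-\binom{a+1}2$, because $(N-a)(N-a-1)\ge0$. Use this with $a$ on $S_0$, and with an integer $b\ge a$ on the $h-e$ other indices. This gives

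$$bqh-\binom{a+1}2h-\binom{b+1}2(h-e)\le\binom q2p+(b-a)(q-1)(p+1). \tag{4.2}$$

For $q=2$, the choice $(a,b)=(0,1)$ gives $u+e\le1$. For $q=4$, the choice $(a,b)=(1,2)$ gives $4u+3e\le p+3$. Both contradict (4.1).

For all other $q$, put $k=[q/2]$ and $(a,b)=(k-1,k+1)$. Then (4.2) becomes

$$(k^2+2k)\,u+\binom{k+2}2e\le kp+4k\qquad(q=2k+1,\ k\ge1),$$

$$(k^2+k-1)\,u+\binom{k+2}2e\le kp+4k-2\qquad(q=2k,\ k\ge3).$$

In both cases the left side is at least $3k(u+e)$. By (4.1) the right side is at most $3k(u+e)-k$, a contradiction. □

**Proposition 4.1** Suppose that $3n\ge\min\{11p+14,\ 14p+1\}$. Then

$$\varepsilon(n,p)=\frac1n\min\left\{\left[\frac{n+1}2\right],\left[\frac{6n-7p+4}9\right]\right\}.$$

This value is attained by the estimator (3.3) with

$$h=1+\max\left\{\left[\frac n2\right],\left[\frac{3n+7p+4}9\right]\right\}.$$

At every sample in general position, that estimator has breakdown point at least $([\frac n2]-p+1)/n$.

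**Proof** Put $h_0:=[(3n+7p+4)/9]$. If $3n\ge14p+1$, then $h_0\le[n/2]$ and $n>4p$. If $3n\ge11p+14$, then $h_0\ge2p+2$. In either case $2p\le h\le n$, and Lemma 4.1 shows that there is no obstruction. The number $n-h+1$ equals the minimum in the statement, so Proposition 3.1(i) gives the lower bound. Both $n-h+1$ and $h-p$ are at least $[\frac n2]-p+1$, so Proposition 3.1(ii) gives the last assertion.

When $h_0\le[n/2]$, the upper bound is (1.3). Otherwise $e:=2h_0-n\ge1$ and $h_0\ge2p+2$, and we must show that $\varepsilon(n,p)\le(n-h_0)/n$. The definition of $h_0$ gives

$$3(h_0+e)\le7p+4. \tag{4.3}$$

Hence $3e\le p-2$, and in particular $p\ge5$.

We apply Proposition 2.1 with $q=3$ and subsets of size $h_0$. Choose integers $c_1,c_2,c_3$ with sum $p+1$ which differ by at most one, so that $(p-1)/3\le c_l\le(p+3)/3$. Put $a_l:=p+1-c_l$. Then $e<a_l\le p$ and $a_1+a_2+a_3=2p+2$.

Take any $S_0$ of size $h_0$, and disjoint subsets $A_1,A_2,A_3$ of it with $|A_l|=a_l$. The complement $C$ of $S_0$ has $h_0-e$ elements. It therefore contains disjoint nonempty sets $E_1,E_2,E_3$ with $|E_l|=a_l-e$. The sets

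$$S_l:=A_l\cup(C\setminus E_l),\qquad l=1,2,3,$$

have size $h_0$. For $\{j,k,l\}=\{1,2,3\}$, inequality (4.3) gives

$$|S_j\cap S_l|=h_0+e-(p+1)-c_k\le\frac{7p+4}3-(p+1)-\frac{p-1}3=p+\frac23,$$

so $|S_j\cap S_l|\le p$. Furthermore, $|S_1\cap S_2\cap S_3|=|S_1\cap S_2|-|E_3|\le p-1$. As the $A_l$ are disjoint and $|A_l|=p+1-c_l\le p$, the remaining cases of (2.1) hold, and so does (2.2). This completes the proof. □

Within the range of Proposition 4.1, the bound (1.3) is thus attainable at almost all samples exactly when $3n\ge14p+1$ for odd $n$, or $3n\ge14p-8$ for even $n$.

**Remark 3** In Proposition 4.1, "almost all samples" cannot be replaced by "all samples in general position". Let $14p/3<n\le6p-6$ and $h=[n/2]+1$, so that $h\ge2p$ and $3h-3p\le n$.

In $\mathbb R^{p+1}$, consider the hyperplanes $w^1=0$, $w^2=0$ and $w^1+w^2=1$. Place $p$ generic points in each of their pairwise intersections, and $h-2p$ further generic points on each hyperplane. Add arbitrary points to make $n$ in all. Each hyperplane now carries $h$ points in general position, and (2.4) maps it bijectively onto $\mathbb R^p$.

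Suppose an estimator resisted $n-h$ outliers at all samples in general position. By the argument of Step 4, its value $t$ at the projected sample would have $t^1$, $t^2$ and $t^1+t^2-1$ all of order $\delta$, which is impossible. So for these $n$, the value (1.6) is strictly higher than anything that general position alone can guarantee.

## 5. HIGH DIMENSIONS

We now let $p$ be proportional to $n$. Let $Q$ be the convex piecewise linear function on $[0,\infty)$ which interpolates $\binom N2$ at the integers. For $\frac12<\alpha<1$ and integers $q\ge2$, define

$$\Gamma_q(\alpha):=\min_{2\alpha-1\le x\le\alpha}\max\left\{\frac{qx}{q-1},\ \binom q2^{-1}\left(\alpha\,Q\Big(\frac{qx}\alpha\Big)+(1-\alpha)\,Q\Big(\frac{q(\alpha-x)}{1-\alpha}\Big)\right)\right\}, \tag{5.1}$$

and put $\Gamma(\alpha):=\inf_{q\ge2}\Gamma_q(\alpha)$.

This has a simple interpretation. Consider 0–1 random variables $I_0,\dots,I_q$, each with mean $\alpha$, whose joint distribution is symmetric in $I_1,\dots,I_q$. Put $x=EI_0I_1$, which ranges over $[2\alpha-1,\alpha]$, and $N=I_1+\dots+I_q$. The two arguments of $Q$ in (5.1) are the conditional means of $N$ given $I_0=1$ and $I_0=0$.

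By Jensen's inequality, $EI_1I_2=E\binom N2/\binom q2$ is at least the second entry in (5.1). Equality holds when, given $I_0$, the variable $N$ takes only the values obtained by rounding its conditional mean up or down. Hence

$$\Gamma_q(\alpha)=\min\ \max\Big\{\frac q{q-1}EI_0I_1,\ EI_1I_2\Big\}, \tag{5.2}$$

where the minimum is over all such distributions.

**Lemma 5.1** For $\frac12<\alpha'<\alpha<1$ we have $\Gamma(\alpha')\le(\alpha'/\alpha)\,\Gamma(\alpha)$. Moreover,

$$2\alpha-1<\frac{\alpha(2\alpha-1)}{3\alpha-1-\alpha^2}\le\Gamma(\alpha)\le\alpha^2. \tag{5.3}$$

**Proof** For the first assertion, multiply all $I_j$ by a single independent 0–1 variable with mean $\alpha'/\alpha$. For the upper bound in (5.3), take the $I_j$ independent and let $q\to\infty$.

For the lower bound, use $x\ge2\alpha-1$ and $\operatorname{Var}N\ge0$. They show that the two entries in (5.2) are at least

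$$(2\alpha-1)\Big(1+\frac1{q-1}\Big)\qquad\text{and}\qquad\alpha^2-\frac{\alpha(1-\alpha)}{q-1},$$

respectively. The average of these numbers, with weights proportional to $\alpha(1-\alpha)$ and $2\alpha-1$, is the fraction in (5.3). This fraction exceeds $2\alpha-1$ because $0<3\alpha-1-\alpha^2<\alpha$. □

**Proposition 5.1** Let $n\to\infty$ and $p/n\to\gamma$, where $0<\gamma<1$. Then $\varepsilon(n,p)$ converges to

$$\varepsilon_\infty(\gamma):=1-\alpha^*,\qquad\text{where }\alpha^*:=\sup\big(\{\tfrac12\}\cup\{\alpha\in(\tfrac12,1);\ \Gamma(\alpha)\le\gamma\}\big).$$

This limit satisfies

$$\frac{1-\gamma}2<\varepsilon_\infty(\gamma)\le\min\Big\{\frac12,\ 1-\sqrt\gamma\Big\}. \tag{5.4}$$

**Proof** By Lemma 5.1, $\Gamma$ is increasing. The fraction in (5.3) is continuous and exceeds $\gamma$ at $\alpha=(1+\gamma)/2$, so $\alpha^*<(1+\gamma)/2$. The upper bound in (5.3) gives $\alpha^*\ge\sqrt\gamma>\gamma$. This proves (5.4).

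Let $\alpha^*<\alpha<1$ and $h=[\alpha n]+1$, so that $p<h<n$ and $2h>n$ for large $n$. Suppose there is an obstruction; necessarily $q\ge2$. Permute $S_1,\dots,S_q$ at random, draw an index uniformly, and let $I_j$ indicate whether it lies in $S_j$. Then (3.1) and (5.2) yield

$$\Gamma(h/n)\le(p+1)/n. \tag{5.5}$$

For large $n$ this contradicts $\Gamma(h/n)\ge\Gamma(\alpha)>\gamma$. So there is no obstruction, and Proposition 3.1 gives $\liminf\varepsilon(n,p)\ge1-\alpha$. Now let $\alpha$ decrease to $\alpha^*$.

If $\alpha^*=\frac12$, the opposite inequality follows from (1.3). Otherwise, take $\alpha$ with $\max\{\frac12,\gamma\}<\alpha<\alpha^*$. By Lemma 5.1 we have $\Gamma(\alpha)<\gamma$. Fix $q$ with $\Gamma_q(\alpha)<\gamma$, together with a minimizing distribution of the kind described before (5.2). It satisfies

$$x<\gamma(q-1)/q,\qquad EI_1I_2<\gamma.$$

As $qx/\alpha<q-1$, we have $N\le q-1$ whenever $I_0=1$. Given $I_0=I_1=1$, at least one of $I_2,\dots,I_q$ therefore vanishes. By symmetry it follows that

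$$E\,I_0I_1\cdots I_k\le x\,\frac{q-k}{q-1}\qquad\text{for }k=1,\dots,q. \tag{5.6}$$

To each pattern in $\{0,1\}^{q+1}$, having probability $\eta$ say, assign $[n\eta]$ indices of its own. Let $S_j$ consist of the indices whose pattern has $I_j=1$. By deleting a bounded number of elements, we give all $S_j$ the same size $h=\alpha n+O(1)$. For large $n$ we have $h>p\ge q$, and all pairwise intersections have at most $p+1-q$ elements. This implies (2.1).

Choose integers $c_l=(p+1)/q+O(1)$ with sum $p+1$, and consider (2.2) for $|J|=k$. By (5.6), its left side is at most $nx(q-k)/(q-1)$. For $k=q$ both sides vanish. For $k<q$ the right side is $n\gamma(q-k)/q+o(n)$, which is eventually larger. So Proposition 2.1 applies, and $\limsup\varepsilon(n,p)\le1-\alpha$. Letting $\alpha$ increase to $\alpha^*$ finishes the proof. □

**Remark 4** By Proposition 4.1, $\varepsilon_\infty(\gamma)=\frac12$ for $\gamma\le\frac3{14}$, and $\varepsilon_\infty(\gamma)=(6-7\gamma)/9$ for $\frac3{14}\le\gamma\le\frac3{11}$. For $\gamma=\frac12$, the bounds (5.3) place the limit between 27.6 % and 29.3 %. At this ratio (1.4) tends to zero, and the best earlier values tend to 25 %.

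**Remark 5** Inequality (5.5) holds for every obstruction with $n/2<h<n$, so it also yields a finite-sample bound without any further restriction on $n/p$. For such $h$, put $\alpha=h/n$. Then the estimator (3.3) resists $n-h$ outliers at almost all samples as soon as

$$\frac{p+1}n<\frac{\alpha(2\alpha-1)}{3\alpha-1-\alpha^2}.$$
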